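# The Price of Factorization: Tight Bounds on Replacing Posterior Covariance with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference approximates the posterior of a neural network by independent Gaussians. A deep network can turn independent weights into correlated predictions, so depth has been proposed as a substitute for posterior covariance. However, what this substitution costs in the variational objective has remained open. This paper determines the cost, optimized over all architectures, for isotropic inputs in dimension $d$ and $n=\alpha d$ examples, $0<\alpha<1$. For every rotation-invariant prior with a non-negligible linear component, a mean-field Gaussian that approximates the posterior in function space needs a KL term of $\Omega(d^2)$. The exact posterior needs $O(d)$. The lower bound holds for any measurable map from any number of weights to functions, and it is attained for Gaussian process priors. For Bayesian linear regression we also find the smallest variational gap over all parameterizations of the model, with its leading constant. It is the gap of the one-layer model. Both results follow from a decomposition of Gaussian product measures whose bounds do not depend on the number of weights.

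## 1 Introduction

Variational inference replaces a Bayesian posterior by the tractable distribution that best balances fit to the data against KL divergence from the prior. The KL term can be read as the cost of describing the weights (Hinton & van Camp, 1993). For neural networks the usual choice is a *mean-field* Gaussian, under which the weights are independent.

Independence may look too restrictive, since observing data correlates the weights. However, predictions depend only on the induced distribution over functions, and extra layers can make that distribution rich. Foong et al. (2020) showed that mean-field networks with two hidden layers can represent arbitrary predictive means and variances. Farquhar et al. (2020) strengthened this result and showed that products of mean-field layers reproduce structured covariances. They proposed that a deeper mean-field network can stand in for a network with a full-covariance posterior.

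These are existence results. Both papers leave open whether the variational objective favors such distributions, and Farquhar et al. note that their construction may have a very poor evidence lower bound (ELBO). Failures of particular networks, such as very wide ones (Coker et al., 2022), do not answer this, because another architecture might produce the correlations more cheaply. What is the least KL cost at which *any* mean-field network can reproduce a correlated posterior? And for a fixed model, how much of the variational gap can a better parameterization remove?

We answer both questions for high-dimensional regression with typical, well-specified data. An architecture is an arbitrary measurable map from weights to functions, so the bounds are uniform in depth, width, activation and connectivity. Our contributions are:

- We prove that every mean-field Gaussian posterior has a *summary*. This is a variable that carries all the dependence of the weights on the data, reveals little about any particular draw, and has information content proportional to the KL term. (Section 4)
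- We prove that approximating the posterior in function space costs $\Omega(d^2)$ in every architecture, with a matching upper bound for Gaussian process priors. For these priors a full-covariance Gaussian costs $O(d)$. (Section 5)
- We prove that no parameterization of Bayesian linear regression improves on the one-layer gap, which has order $d$, by more than $O(d^{4/5})$. Any parameterization that matches this gap also has the same incorrect predictive variances. (Section 6)

## 2 Background: Strong Data Processing

A pair of random variables $(Y,Y')$ is *$\eta$-contracting* if $I(V;Y')\le \eta\, I(V;Y)$ for every Markov chain $V-Y-Y'$. We use three standard facts (Ahlswede & Gács, 1976; Erkip & Cover, 1998; Anantharam et al., 2013).

1. **Gaussian noise.** Jointly Gaussian scalars with squared correlation $\eta$ are $\eta$-contracting.
2. **Erasure.** If $Y'$ equals $Y$ with probability $\eta$, independently of $Y$, and is otherwise a blank symbol, then $(Y,Y')$ is $\eta$-contracting.
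3. **Tensorization.** If finitely or countably many independent pairs $(Y_j,Y_j')$ are $\eta$-contracting, so is the pair of sequences.

Appendix A states the other standard tools.

**Notation.** Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\gamma$ is the standard Gaussian measure in the relevant dimension. We write $\psi(t)=t-1-\log t$.

## 3 Problem Setting and Architectures

**Problem setting.** Let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $\|f\|^2=\mathbb E_x f(x)^2$. The *linear part* of $f$ is $\theta(f)=d\,\mathbb E_x[xf(x)]$. The function $\langle\theta(f),\cdot\rangle$ is the orthogonal projection of $f$ onto linear functions, so $|\theta(f)|^2\le d\|f\|^2$.

**Definition 1 (regular prior).** The law $\Pi$ of a jointly measurable random function $f$ is *regular* if it is invariant under orthogonal transformations of the input, $\mathbb E\|f\|^4\le1$, and
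$$a:=\mathbb E|\theta(f)|^2/d>0 .$$

The moment condition fixes the scale. Invariance holds for any network whose input enters through a dense layer with i.i.d. centered Gaussian weights, and for its infinite-width limit. If $\mathbb E f(x)f(x')=\sum_j c_j\langle x,x'\rangle^j$ with all $c_j\ge 0$, then $a\ge c_1$.

The dataset $D=(X,y)$ has i.i.d. uniform inputs $x_1,\dots,x_n$, which form the rows of $X$. The labels are $y_i=f(x_i)+\sigma\xi_i$, where $f\sim\Pi$ and the standard Gaussian noise are independent of each other and of $X$. We assume $d\ge3$ and $\alpha=n/d\in[\alpha_0,1-\alpha_0]$. Unless called absolute, constants $c,C>0$ depend only on $\sigma$, $\alpha_0$ and a positive lower bound on $a$.

**Definition 2 (architecture and mean-field rule).** An *architecture* is a measurable map $F$ from weights $w\in\mathbb R^N$ to square-integrable functions on the sphere, for any finite $N$. The weights have prior $\gamma$. A *mean-field rule* measurably assigns to each dataset a distribution
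$$q_D=\bigotimes_{j=1}^N\mathcal N\big(m_j(D),v_j(D)\big).$$
Its *cost* and *error* are
$$k=\mathbb E\,\mathrm{KL}(q_D\|\gamma),\qquad \varepsilon=\Big(\mathbb E\,\mathcal W_2^2\big(F_*q_D,\ \Pi(\cdot\mid D)\big)\Big)^{1/2}.$$
Here $F_*q_D$ is the induced law over functions, and $\mathcal W_2$ is the Wasserstein distance for $\|\cdot\|$.

Any fixed diagonal Gaussian prior can be absorbed into $F$. We do not require $F_*\gamma=\Pi$, so the approximating network may be unrelated to the model. Throughout, $W$ denotes a draw from $q_D$.

The variational objective at temperature $T>0$ is
$$L_T(q)=T\,\mathrm{KL}(q\|\gamma)+\frac1{2\sigma^2}\,\mathbb E_{w\sim q}\sum_{i=1}^n\big(y_i-F(w)(x_i)\big)^2 .$$
Up to a constant, $L_1$ is the negative ELBO. A rule *improves on the prior* if $L_T(q_D)\le L_T(\gamma)$ for every $D$. Every mean-field minimizer does so. If $\mathbb E_\gamma\|F(w)\|^2\le1$ and $\mathbb E\|f\|^2\le 1$, such a rule has
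$$k\le \frac{\mathbb E L_T(\gamma)}{T}\le\frac{(2+\sigma^2)\,n}{\sigma^2T}. \tag{1}$$

## 4 Summaries of Mean-Field Posteriors

To argue about all architectures at once, we need a property of $q_D$ that survives every map $F$.

**Definition 3 (summary).** A random variable $U$, jointly distributed with $(D,W)$, is a *$\delta$-summary* if:

- **(S1)** $W$ and $D$ are conditionally independent given $U$.
- **(S2)** $I(V;U\mid D)\le\delta\, I(V;W\mid D)$ for every $V$ that is conditionally independent of $U$ given $(D,W)$.

The choice $U=W$ satisfies (S1) and has $I(D;U)\le k$, but it violates (S2). The list of variational parameters satisfies both conditions, but it may carry infinite information about $D$. The following theorem obtains the advantages of both choices.

**Theorem 1.** *For every $\delta\in(0,1)$, every mean-field rule of cost $k$ has a $\delta$-summary with*
$$I(D;U)\le C\delta^{-3}k,$$
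*where $C$ is an absolute constant.*

The summary is built one weight at a time. For a weight whose distribution is close to the prior, it usually reports a very noisy observation of that weight. For any other weight, it reports a rounded variance, a noisy observation, and a loose random bound on the remaining noise.

The difficulty is that listing which weights are far from the prior could cost $\log N$ each, and $N$ is unbounded. We avoid this by letting the weights near the prior occasionally issue reports of the second kind, in a way that leaves their distribution exactly unchanged. (See B.1 for the proof.)

## 5 The Price of Factorization

Relative to $\Pi$, the exact posterior has expected KL divergence $I(f;D)\le n/(2\sigma^2)$. A mean-field approximation must pay more by a factor of order $d$.

**Theorem 2.** *There are constants $\varepsilon_0,c,d_0>0$ such that the following holds for $d\ge d_0$. For every regular prior and every architecture, a mean-field rule with error at most $\varepsilon_0$ has cost at least $c\,d^2$.*

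The data reduce the variance of $\theta(f)$ along the span of the inputs and, on average, leave it unchanged in the other directions. By (S2), an accurate approximation still shows this difference after conditioning on a summary. By (S1), the conditional covariance is a function of the summary alone. The summary therefore partly locates a random $n$-dimensional subspace of $\mathbb R^d$, which takes order $d^2$ nats. (See B.3.)

The bound is tight, including for the priors of infinitely wide networks.

**Proposition 1.** *Let $\Pi$ be a regular centered Gaussian process, let $\varepsilon\in(0,1)$, and let $d\ge8/(\sigma\varepsilon)^2$. Some architecture has a mean-field rule with error at most $\varepsilon$ and cost at most $2(d+1)^2/\varepsilon^2$. If full-covariance Gaussians are allowed, cost $n/(2\sigma^2)$ suffices.*

The construction stores a square root of the posterior covariance in one layer and multiplies it by weights left at their prior, as in Farquhar et al. (2020). (See B.4.) By Theorem 2, at any fixed small error no architecture beats this construction by more than a constant factor.

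Combining Theorem 2 with (1) shows that the objective does not select accurate approximations, even at very low temperature.

**Corollary 1.** *Let $\Pi$ be regular, $d\ge d_0$, $\mathbb E_\gamma\|F(w)\|^2\le1$ and $T\ge C/d$. Every mean-field rule that improves on the prior has error greater than $\varepsilon_0$.*

## 6 Reparameterizations

We now fix the model and ask for the best possible ELBO. Let $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I_d)$, and take $T=1$. With $\beta=\sigma^{-2}$, the posterior is $\mathcal N(\mu^*,\Sigma^*)$, where
$$\Sigma^*=(I+\beta X^\top X)^{-1},\qquad \mu^*=\beta\,\Sigma^*X^\top y .$$

**Definition 4 (parameterization and gap).** A *parameterization* is an architecture $F(w)=\langle\vartheta(w),\cdot\rangle$ with $\vartheta_*\gamma=\mathcal N(0,I_d)$. The *gap* $\mathrm{Gap}(q_D)$ is the KL divergence from $q_D$ to the exact posterior over weights.

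The gap equals the log evidence minus the ELBO. All parameterizations have the same evidence, so comparing gaps is the same as comparing ELBOs. Put $b=\alpha\beta$ and $s=1/(1+b)$. In the one-layer parameterization $\vartheta(w)=w$, the mean-field distribution $\mathcal N(\mu^*,sI)$ has gap
$$\Delta_D=\tfrac12\Big[d\log(1+b)-\log\det(I+\beta X^\top X)\Big]\ \ge\ \tfrac d2\Big[\log(1+\alpha\beta)-\alpha\log(1+\beta)\Big]\ \ge\ cd .$$
The first inequality holds because $X^\top X$ has rank at most $n$ and trace $n$.

**Theorem 3.** *For every parameterization and every mean-field rule that improves on the prior,*
$$\mathbb E\,\mathrm{Gap}(q_D)\ \ge\ \mathbb E\Delta_D+\frac{1}{1+4b}\,\mathbb E\,\mathrm{KL}\big(\vartheta_*q_D\,\big\|\,\mathcal N(\mu^*,sI)\big)-Cd^{4/5}.$$
*Consequently, the infimum of the expected gap over all parameterizations and all mean-field rules is $(1-O(d^{-1/5}))\,\mathbb E\Delta_D$.*

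The middle term identifies what the best parameterizations predict. (See B.5 for both proofs.)

**Corollary 2.** *Fix $\alpha$ and $\sigma$, and let $d\to\infty$. Consider parameterizations and rules as in Theorem 3 with expected gap $\mathbb E\Delta_D+o(d)$. The average variance of $F(W)$ under $q_D$ tends to $s$ in probability, both over the training inputs and over fresh inputs. For the exact posterior, these averages are respectively at most $\frac1{1+\beta}<s$ and at least $1-\alpha+\frac{\alpha}{1+\beta}>s$.*

For example, with $\alpha=1/2$ and $\sigma=0.1$, the variance at fresh inputs is too small by a factor of more than 25.

### 6.1 Limitations

First, some restriction on the individual factors is necessary. A single real weight with an unrestricted distribution can encode an entire function. We treat Gaussian factors, with the architecture and weight prior fixed before the data are seen.

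Second, Theorem 2 concerns the joint distribution of predictions. It does not exclude accurate predictions at one input at a time. Corollary 2 addresses those only for the linear model.

Third, the results assume isotropic inputs and $n$ proportional to $d$. The constants are not optimized, and they deteriorate as $a\to0$. They are uniform over all approximating architectures, but over a family of target priors only when $a$ stays bounded below.

## 7 Related Work

Foong et al. (2020) proved limits on the predictive variance of mean-field ReLU networks with one hidden layer, and observed similar behavior empirically in deeper ones. Farquhar et al. (2020) formulated the hypothesis that depth can replace covariance. Coker et al. (2022) proved that, for odd Lipschitz activations, the optimal mean-field predictive reverts to the prior as the width grows. Their moment bounds vanish when the width is much larger than $n^{L+1}$, for $L$ hidden layers. Inequality (1) is their comparison with the prior. Kurle et al. (2022) relate the variational gap to invariances of the likelihood, and Zhang & Randrianarisoa (2026) study tempering in linear networks. The suboptimality of the one-layer mean-field approximation in proportional linear regression is known (e.g., Qiu, 2023). These results concern specified parameterizations. We know of no earlier superlinear lower bound on the cost, or sharp bound on the gap, that holds over all of them.

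Our methods draw on information theory. Condition (S1) is the one that defines common information (Wyner, 1975). Strong data processing is an established source of lower bounds in distributed estimation (Braverman et al., 2016). The obstruction behind Theorem 2 is related to the lower bound for Gap-Hamming-Distance (Chakrabarti & Regev, 2012). Lemma 1 splits off a common mixture component, as in Nummelin (1978). Lemma 2 applies the mutual-information bound of Russo & Zou (2016) and Xu & Raginsky (2017) on the rotation group.

## 8 Conclusion

A mean-field network can represent a correlated posterior, but its KL term is then of the same order as the cost of writing down the covariance matrix. This holds for every architecture. For linear regression, no reparameterization recovers a constant fraction of the variational gap. Closing the gap in this setting requires a richer variational family.

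## References

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.
- V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.
- B. Coker, W. Bruinsma, D. Burt, W. Pan, and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.
- E. Erkip and T. Cover. The efficiency of investment information. *IEEE Transactions on Information Theory*, 1998.
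- S. Farquhar, L. Smith, and Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. *NeurIPS*, 2020.
- A. Foong, D. Burt, Y. Li, and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.
- G. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*, 1993.
- R. Kurle et al. On the detrimental effect of invariances in the likelihood for variational inference. *NeurIPS*, 2022.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.
- J. Qiu. Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. *NeurIPS*, 2023.
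- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- I. Zhang and T. Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.

# Appendix

## A Additional Background

**Change of measure.** For probability measures $\nu,\nu'$ and a function $h$,
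$$\mathbb E_\nu h\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^h. \tag{2}$$

**Mutual information.** For any reference law $\nu'$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid U)\,\|\,\nu'\big)=I(V;U)+\mathrm{KL}\big(\mathrm{law}(V)\,\|\,\nu'\big). \tag{3}$$
In particular, $I(Y;Y+\tau Z)\le\mathbb E|Y|^2/(2\tau^2)$ for an independent standard Gaussian vector $Z$.

**Gaussian comparisons.** Let $\nu$ have mean $\mu$ and covariance eigenvalues $\lambda_j$. Since Gaussians maximize entropy,
$$\mathrm{KL}\big(\nu\|\mathcal N(\mu',vI)\big)\ge\frac{|\mu-\mu'|^2}{2v}+\frac12\sum_j\psi(\lambda_j/v). \tag{4}$$
By Talagrand (1996), the squared Euclidean 2-Wasserstein distance between these two measures is at most $2v$ times the left side of (4). Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

**Concentration on the rotation group.** Let $d\ge3$, let $O$ be Haar distributed on $SO(d)$, and let $h$ have mean zero and be $L$-Lipschitz in the Frobenius norm. For an absolute constant $C$ and all real $t$ (Meckes, 2019, Chapter 5),
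$$\log\mathbb E e^{th(O)}\le Ct^2L^2/d. \tag{5}$$

## B Proofs

### B.1 Proof of Theorem 1

All constants in this subsection are absolute. We first treat a single weight.

**Lemma 1.** *Let $0<\eta\le1/10$. There is a family of densities $g_u$ on $\mathbb R$, indexed by symbols $u$, and for every $q=\mathcal N(m,v)$ a law $t_q$ on symbols, with the following properties. If $U\sim t_q$ and $W\sim g_U$, then:*

1. *$W\sim q$;*
2. *$\mathrm{KL}(t_q\|t_\gamma)\le C\eta^{-3}\,\mathrm{KL}(q\|\gamma)$;*
3. *$(W,U)$ is $4\eta$-contracting.*

*The densities $g_u$ do not depend on $q$, and $t_q$ is measurable in $(m,v)$.*

*Proof.* Let $\kappa=\mathrm{KL}(q\|\gamma)=(m^2+\psi(v))/2$. Call $q$ *near* if $|m|\le\eta$ and $|v-1|\le\eta$, and *far* otherwise. The formula for $\kappa$ gives
$$m^2+v+|\log v|\le C(1+\kappa). \tag{6}$$
It also gives $m^2+(v-1)^2\le C\kappa$ for near $q$, and $\kappa\ge c\eta^2$ for far $q$.

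**A random bound on a Gaussian.** Let $B=(B_1,B_2,\dots)$ be fair bits, and let $J$ be the position of the first 1. Let $p(x)$ be the probability that a standard Gaussian exceeds $|x|$ in absolute value. Given $B$, draw $\xi$ from $\gamma$ conditioned on $2^{-J}<p(\xi)\le2^{1-J}$. This event has $\gamma$-probability $2^{-J}$, so $\xi\sim\gamma$.

Reveal each bit independently with probability $\eta$, and let $S\ge J$ be the position of the first revealed 1. Then $S$ is geometric, with mean $2/\eta$ and entropy at most $C/\eta$. Since $p(x)\le e^{-x^2/2}$, we have $\xi^2\le2S$.

**The symbols.** There are three kinds.

A symbol of the first kind is a real number $\zeta$, and $g_\zeta$ is the density of $\mathcal N(\zeta,1-2\eta)$.

A symbol of the second kind is a triple $u=(i,\zeta,\ell)\in\mathbb Z\times\mathbb R\times\mathbb N$. With $v_i=(1+\eta)^i$, let $g_u$ be the density of $\zeta+\sqrt{v_i}\,\xi$ given $S=\ell$. This density is at most $(2\pi v_i)^{-1/2}/\Pr(S=\ell)$, and it vanishes unless $w^2\le2\zeta^2+4\ell v_i$. Let $\lambda$ be the density of $\mathcal N(0,1-3\eta/2)$. Since $\lambda(w)\ge(2\pi)^{-1/2}e^{-w^2}$,
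$$g_u\le r(u)\,\lambda,\qquad r(u):=\frac{\max(1,v_i^{-1/2})\,e^{2\zeta^2+4\ell v_i}}{\Pr(S=\ell)}\ge1 .$$

Let $\rho$ be the product law on triples under which $i$ has probability $2^{-|i|}/3$, $\zeta\sim\gamma$, and $\ell$ is distributed as $S$. Put $\Lambda(du)=\rho(du)/(2r(u))$ on triples. Then $\int g_u\,\Lambda(du)\le\lambda/2$.

The third kind is a single symbol $\star$. Give it the mass that makes $\Lambda$ a probability measure, and let $g_\star$ be the normalized remainder of $\lambda$. With $\star$ included,
$$\int g_u\,\Lambda(du)=\lambda. \tag{7}$$

**Near distributions.** Put $\omega=v-1+2\eta\in[\eta,3\eta]$. Let $\phi_q$ be the density of $\mathcal N(m,\omega)$, and let $\phi_*$ be that of $\mathcal N(0,\eta/2)$. Using $(\zeta-m)^2\le2\zeta^2+2m^2$,
$$\frac{\phi_*(\zeta)}{\phi_q(\zeta)}\le\sqrt6\,e^{m^2/\eta}\le3 .$$
Define $t_q$ to have density $\phi_q-\frac\eta6\phi_*$ on symbols of the first kind, and to equal $\frac\eta6\Lambda$ on the others. Convolving $\phi_q$ and $\phi_*$ with $\mathcal N(0,1-2\eta)$ gives $q$ and $\lambda$. Property 1 follows from (7).

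The prior $\gamma$ is near, and $t_q$ differs from $t_\gamma$ only on symbols of the first kind. There the density of $t_\gamma$ is at least $\phi_\gamma/2$. With $z=(v-1)/(2\eta)\in[-\frac12,\frac12]$, bounding KL by $\chi^2$ gives
$$\mathrm{KL}(t_q\|t_\gamma)\le2\int\frac{(\phi_q-\phi_\gamma)^2}{\phi_\gamma}
=2\left[\frac{1}{\sqrt{1-z^2}}\exp\!\Big(\frac{m^2}{2\eta(1-z)}\Big)-1\right]\le C\Big(z^2+\frac{m^2}{\eta}\Big)\le\frac{C\kappa}{\eta^2}.$$

For property 3, we realize $(W,U)$ as follows. Draw $\zeta\sim\phi_q$, then $W\sim g_\zeta$, and an independent $R\sim\mathrm{Bernoulli}(\eta)$. If $R=1$, raise a flag with probability $\phi_*(\zeta)/(6\phi_q(\zeta))$. Without a flag, set $U=\zeta$.

The flag has probability $\eta/6$, and given the flag $W\sim\lambda$. In that case, draw $U$ from its conditional law given $W$ under $\Lambda(du)g_u(w)\,dw$. By (7), the resulting joint law is $t_q(du)g_u(w)\,dw$.

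Thus $U$ is generated from $(\zeta,R,RW)$. The squared correlation of $\zeta$ and $W$ is $\omega/v=1-(1-2\eta)/v\le3\eta$. For any $V$ generated from $W$,
$$I(V;U)\le(1-\eta)\,I(V;\zeta)+\eta\, I(V;\zeta,W)\le4\eta\, I(V;W).$$

**Far distributions.** Choose $i$ with $v_{i+1}\le v<v_{i+2}$, so that $\eta v/2\le v-v_i\le2\eta v$. Draw $\zeta\sim\mathcal N(m,v-v_i)$ independently of the bits, their erasures and $\xi$. Set
$$U=(i,\zeta,S),\qquad W=\zeta+\sqrt{v_i}\,\xi,$$
and let $t_q$ be the law of $U$. Property 1 is immediate.

By (6), $|i|\le C(1+\kappa)/\eta$. Writing $H(S)$ for the entropy of $S$, we obtain
$$\mathrm{KL}(t_q\|\rho)=\log3+|i|\log2+\mathrm{KL}\big(\mathcal N(m,v-v_i)\|\gamma\big)\le C(1+\kappa)/\eta,$$
$$\mathbb E\log r(U)\le\tfrac12|\log v_i|+2(m^2+v)+8v/\eta+H(S)\le C(1+\kappa)/\eta .$$
On triples, $t_\gamma(du)=\eta\,\rho(du)/(12r(u))$. Since $\kappa\ge c\eta^2$,
$$\mathrm{KL}(t_q\|t_\gamma)=\mathrm{KL}(t_q\|\rho)+\mathbb E\log\frac{12\,r(U)}{\eta}\le\frac{C(1+\kappa)}{\eta}\le \frac{C\kappa}{\eta^3}.$$

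Finally, let $V$ be generated from $W$. The squared correlation of $\zeta$ and $W$ is at most $2\eta$. Given $\zeta$, the bits $B$ are still independent, and $S$ is a function of their erased versions. The three facts of Section 2 give
$$I(V;U)=I(V;\zeta)+I(V;S\mid\zeta)\le2\eta\,I(V;W)+\eta\,I(V;B\mid\zeta)\le3\eta\,I(V;W).$$
The last step uses $I(V;B\mid\zeta)\le I(V;B,\zeta)\le I(V;W)$. ∎

**Theorem 1 (restated).** *Every mean-field rule of cost $k$ has a $\delta$-summary with $I(D;U)\le C\delta^{-3}k$.*

*Proof.* Take $\eta=\delta/10$. Given $D$, apply Lemma 1 independently to each factor $q_{D,j}$, and let $U=(U_1,\dots,U_N)$.

Given $(D,U)$, the weights have density $\prod_j g_{U_j}$, which does not depend on $D$. This is (S1). Tensorization, applied conditionally on $D$, gives (S2). By (3) with reference law $t_\gamma^{\otimes N}$,
$$I(D;U)\le\mathbb E\sum_j\mathrm{KL}(t_{q_{D,j}}\|t_\gamma)\le C\delta^{-3}k. \qquad∎$$

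### B.2 Alignment with the Inputs

**Lemma 2.** *Let $H=H(X)$ be a symmetric $d\times d$ matrix with $H(XO)=O^\top H(X)O$ for all $O\in SO(d)$. Let $U$ be any random variable, and let $A=A(U)$ be symmetric with $\|A\|_{\mathrm{op}}\le M$. Then, for an absolute constant $C$,*
$$\Big|\mathbb E\Big[\operatorname{tr}(HA)-\tfrac1d\operatorname{tr}H\operatorname{tr}A\Big]\Big|\le CM\sqrt{I(X;U)\ \mathbb E\|H\|_F^2/d}\,.$$

*Proof.* Let $O$ be Haar distributed on $SO(d)$ and independent of $(X,U)$. Put $X_0=XO^\top$ and $H_0=H(X_0)$. The law of $X$ is rotation invariant, so $X_0$ is independent of $O$. Therefore
$$I(O;X_0,U)=I(O;U\mid X_0)\le I(O,X_0;U)=I(X;U).$$

The quantity in brackets equals
$$h(O)=\operatorname{tr}(O^\top H_0OA)-\tfrac1d\operatorname{tr}H_0\operatorname{tr}A.$$
For fixed $(X_0,U)$, this function has Haar mean zero and is $2M\|H_0\|_F$-Lipschitz. Apply (2) and (5) conditionally on $(X_0,U)$, and average. For all real $t$,
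$$t\,\mathbb Eh\le I(X;U)+Ct^2M^2\,\mathbb E\|H\|_F^2/d .$$
Optimizing over $t$ proves the claim. ∎

**Notation for B.3 and B.5.** Let $\theta=\theta(F(W))$, and let $U$ be the $\delta$-summary from Theorem 1. Write $\mu_U$ and $\Sigma_U$ for the mean and covariance of $\theta$ given $U$. By (S1), they are also its mean and covariance given $(U,D)$. For a threshold $M$, let $A$ be obtained from $\Sigma_U$ by replacing every eigenvalue above $M$ with zero. Then $A$ is a function of $U$, $0\preceq A\preceq\Sigma_U$, and $\|A\|_{\mathrm{op}}\le M$.

### B.3 Proof of Theorem 2

**Theorem 2 (restated).** *For a regular prior and $d\ge d_0$, every mean-field rule with error $\varepsilon\le\varepsilon_0$ has cost $k\ge cd^2$.*

*Proof.* Assume $\varepsilon\le1$ and $k<\infty$. Let $\delta$ be a constant to be chosen, and take $M=1/\delta$.

Given $D$, couple $F(W)$ optimally with a posterior sample $f^*$. Generate $f^*$ from $(D,W)$ with fresh randomness, so that it is conditionally independent of $U$. The pair $(f^*,D)$ has the same law as $(f,D)$. In particular, $\theta^*=\theta(f^*)$ is independent of $X$, and
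$$\mathbb E|\theta^*|^2=ad\le d,\quad \mathbb E|\theta^*|^4\le d^2,\quad \mathbb E|\theta-\theta^*|^2\le\varepsilon^2d,\quad \mathbb E|\theta|^2\le4d. \tag{8}$$
Let $P$ be the projection onto the span of the inputs, which has rank $n$ almost surely, and let $P^\perp=I-P$. By independence,
$$\mathbb E|P\theta^*|^2=an,\qquad \mathbb E|P^\perp\theta^*|^2=a(d-n).$$

**Variance along the inputs.** The definition of the linear part gives $\mathbb E\langle\theta^*,X^\top y\rangle=an$ and
$$\mathbb E|X^\top y|^2\le n(1+\sigma^2)+n(n-1)a/d\le n(2+\sigma^2).$$
The vector $\hat\theta=\frac{a}{2+\sigma^2}X^\top y$ lies in the range of $P$. Expanding the square,
$$\mathbb E|P\theta^*-\hat\theta|^2\le (a-a')\,n,\qquad a':=\frac{a^2}{2+\sigma^2}.$$
Given $(U,D)$, both $P$ and $\hat\theta$ are fixed, and $\theta$ has covariance $\Sigma_U$. By (8) and Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(PA)\le\mathbb E\operatorname{tr}(P\Sigma_U)\le\mathbb E|P\theta-\hat\theta|^2\le(a-a')\,n+3\varepsilon d. \tag{9}$$

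**Variance away from the inputs.** Write
$$\mathbb E[\theta\theta^\top\mid U,D]=A+L,\qquad L=\Sigma_U-A+\mu_U\mu_U^\top .$$
The rank of $L$ is at most $1+\operatorname{tr}\Sigma_U/M$. Let $Q$ be the projection onto $P^\perp(\operatorname{range}L)$. It is a function of $(U,D)$, and $\mathbb E\operatorname{rank}Q\le1+4\delta d$.

The projection $P^\perp-Q$ annihilates the range of $L$. Using (8) again,
$$\mathbb E\operatorname{tr}(P^\perp A)\ge\mathbb E\operatorname{tr}\big((P^\perp-Q)A\big)=\mathbb E|(P^\perp-Q)\theta|^2\ge a(d-n)-\mathbb E|Q\theta^*|^2-2\varepsilon d. \tag{10}$$

We now use (S2) to show that $\mathbb E|Q\theta^*|^2$ is small. Orthogonal maps that fix the inputs preserve the prior and the likelihood, and hence the posterior. So, given $D$, the direction $e$ of $P^\perp\theta^*$ is uniform on the unit sphere of $\operatorname{range}P^\perp$. (If $P^\perp\theta^*=0$, draw $e$ uniformly.)

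With fresh randomness, draw a chi variable $\chi$ with $d-n$ degrees of freedom and a standard Gaussian vector $Z$. Put
$$V=\chi e+P^\perp Z .$$
Given $D$, we have $\chi e\sim\mathcal N(0,P^\perp)$ and $V\sim\mathcal N(0,2P^\perp)$. Hence $I(V;W\mid D)\le I(V;\chi e\mid D)\le d/2$, and (S2) gives $I(V;U\mid D)\le\delta d/2$.

For a fixed projection $Q\preceq P^\perp$, the mean of $\exp(|QV|^2/8)$ under $\mathcal N(0,2P^\perp)$ is $2^{\operatorname{rank}(Q)/2}$. Applying (2) conditionally on $(U,D)$,
$$(d-n)\,\mathbb E|Qe|^2\le\mathbb E|QV|^2\le8\,I(V;U\mid D)+3\,\mathbb E\operatorname{rank}Q\le16\delta d+3 .$$
Since $|Q\theta^*|\le|\theta^*|\,|Qe|$ and $|Qe|\le1$,
$$\mathbb E|Q\theta^*|^2\le\big(\mathbb E|\theta^*|^4\big)^{1/2}\big(\mathbb E|Qe|^2\big)^{1/2}\le Cd\sqrt{\delta+1/d}. \tag{11}$$

**Conclusion.** Let $H=P^\perp/(d-n)-P/n$. By (9), (10) and (11),
$$\mathbb E\operatorname{tr}(HA)\ge a'-C\big(\varepsilon+\sqrt{\delta+1/d}\big).$$
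Choose the constants $\varepsilon_0$, $\delta$ and $1/d_0$ small enough that the right side is at least $a'/2$.

The matrix $H$ has trace zero, and $\|H\|_F^2\le2/(\alpha_0d)$. Lemma 2 and Theorem 1 give
$$\frac{a'}2\le\frac{C}{\delta d}\sqrt{I(X;U)}\le\frac{C}{\delta d}\sqrt{\delta^{-3}k}\,.$$
Thus $k\ge cd^2$. ∎

### B.4 Proof of Proposition 1

**Proposition 1 (restated).** *For a regular centered Gaussian process and $d\ge8/(\sigma\varepsilon)^2$, error $\varepsilon$ is attained at mean-field cost at most $2(d+1)^2/\varepsilon^2$, and at full-covariance cost at most $n/(2\sigma^2)$.*

*Proof.* Expand $f$ in orthonormal spherical harmonics. By invariance, the coefficients are independent Gaussians whose variances depend only on the degree. These variances sum to at most 1. Every degree above one has multiplicity at least $d^2/2$, so its coefficients have variance at most $2/d^2$.

Truncate at a finite degree, at least one, so that the discarded variance is at most $\varepsilon^2/4$. For the full-covariance claim, use the standardized retained coefficients as weights, with their exact Gaussian posterior. The error is at most $\varepsilon/2$, and the cost is at most $I(f;D)\le n/(2\sigma^2)$.

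For the mean-field claim, let $p=d+1$, and let $h\in\mathbb R^p$ hold the coefficients of degree at most one. Its posterior is some $\mathcal N(\mu,\Sigma)$, with $\mathbb E[|\mu|^2+\operatorname{tr}\Sigma]\le1$. Write $h=\mu+\Sigma^{1/2}z_0$, where $z_0$ is standard Gaussian and independent of $D$.

Let $z$ hold the standardized retained coefficients of higher degree. Since $z$ is independent of $h$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid D,h)\|\gamma\big)=I(z;D\mid h)\le I(f;D)\le n/(2\sigma^2).$$
Talagrand's inequality gives a standard Gaussian $z'$, independent of $(D,z_0)$, with $\mathbb E|z-z'|^2\le n/\sigma^2$. Replacing $z$ by $z'$ changes $f$ by at most $2/(\sigma^2d)\le\varepsilon^2/4$ in mean squared norm.

The architecture has weights $u\in\mathbb R^p$, $\Gamma\in\mathbb R^{p\times p}$, $z_0$ and $z'$. It uses $z'$ for the standardized higher coefficients, and
$$\frac\varepsilon2\Big(\frac{u}{\sqrt p}+\frac{\Gamma z_0}{p}\Big)$$
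for the lower coefficients. The rule gives every weight variance 1. It gives $u$ mean $2\sqrt p\,\mu/\varepsilon$, gives $\Gamma$ mean $2p\,\Sigma^{1/2}/\varepsilon$, and gives the other weights mean zero.

The lower coefficients then differ from $h$ by noise of mean squared norm $\varepsilon^2/2$. The three errors lie in orthogonal subspaces, so their squares sum to at most $\varepsilon^2$. The cost is
$$\frac{2}{\varepsilon^2}\,\mathbb E\big[p|\mu|^2+p^2\operatorname{tr}\Sigma\big]\le\frac{2p^2}{\varepsilon^2}. \qquad∎$$

### B.5 Proofs of Theorem 3 and Corollary 2

**Theorem 3 (restated).** *For a parameterization and a rule that improves on the prior, with $\nu_D=\vartheta_*q_D$,*
$$\mathbb E\,\mathrm{Gap}(q_D)\ge\mathbb E\Delta_D+\tfrac1{1+4b}\,\mathbb E\,\mathrm{KL}\big(\nu_D\|\mathcal N(\mu^*,sI)\big)-Cd^{4/5}.$$

*Proof.* By (1), $k\le Cd$. Applying (2) to $|\vartheta(w)|^2/4$ gives $\mathbb E|\theta|^2\le Cd$.

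Let $\mu_D$ and $\Sigma_D$ be the mean and covariance of $\nu_D$. Put
$$K=\mathbb E\,\mathrm{KL}\big(\nu_D\|\mathcal N(\mu_D,sI)\big),$$
which is finite by these two bounds. By data processing, $\mathrm{Gap}(q_D)\ge\mathrm{KL}(\nu_D\|\mathcal N(\mu^*,\Sigma^*))$. Expanding the two Gaussian log densities and using $(\Sigma^*)^{-1}\succeq I$,
$$\mathbb E\,\mathrm{Gap}(q_D)\ge\mathbb E\Delta_D+K+\tfrac12\mathbb E|\mu_D-\mu^*|^2-\tfrac12\,\mathbb E\big[b\operatorname{tr}\Sigma_D-\beta\operatorname{tr}(X^\top X\Sigma_D)\big]. \tag{12}$$
The last term is the gain from aligning the covariance with the inputs. We bound it in two steps.

**Variance outside $A$.** Put $v=1/(b+\frac12)$ and $\tau^2=v-s\ge c$. Let $V=\theta+\tau Z$ for a fresh standard Gaussian vector $Z$. Then $I(V;W\mid D)\le \mathbb E|\theta|^2/(2\tau^2)\le Cd$, so (S2) gives $I(V;U\mid D)\le C\delta d$.

Let $\lambda_j$ be the eigenvalues of $\Sigma_U$. Data processing, (3) conditionally on $D$, and (4) give
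$$K+C\delta d\ \ge\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid U,D)\,\|\,\mathcal N(\mu_D,vI)\big)\ \ge\ \frac12\,\mathbb E\Big[\frac{|\mu_U-\mu_D|^2}{v}+\sum_j\psi\Big(\frac{\lambda_j+\tau^2}{v}\Big)\Big].$$
As $\lambda\to\infty$, the ratio $\psi((\lambda+\tau^2)/v)/\lambda$ tends to $b+\frac12$. Choose the constant $M$ so that this ratio is at least $b+\frac14$ for all $\lambda>M$. Since $\psi\ge0$, the law of total variance yields
$$K+C\delta d\ \ge\ \frac{b+\frac14}2\,\mathbb E\big[|\mu_U-\mu_D|^2+\operatorname{tr}(\Sigma_U-A)\big]=\frac{b+\frac14}2\,\mathbb E\big[\operatorname{tr}\Sigma_D-\operatorname{tr}A\big]. \tag{13}$$

**Variance inside $A$.** We have $\Sigma_D\succeq\mathbb E[\Sigma_U\mid D]\succeq\mathbb E[A\mid D]$. The matrix $X^\top X$ has trace $\alpha d$, and $\mathbb E\|X^\top X\|_F^2=n+n(n-1)/d\le2d$. By Lemma 2 and Theorem 1,
$$\beta\,\mathbb E\operatorname{tr}(X^\top X\Sigma_D)\ \ge\ \beta\,\mathbb E\operatorname{tr}(X^\top XA)\ \ge\ b\,\mathbb E\operatorname{tr}A-C\sqrt{d/\delta^3}. \tag{14}$$

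**Conclusion.** By (13) and (14), the term subtracted in (12) is at most
$$\frac{4b}{1+4b}\,K+C\delta d+C\sqrt{d/\delta^3}.$$
Taking $\delta=d^{-1/5}$,
$$\mathbb E\,\mathrm{Gap}(q_D)\ge\mathbb E\Delta_D+\frac K{1+4b}+\tfrac12\mathbb E|\mu_D-\mu^*|^2-Cd^{4/5}.$$
The stated inequality follows because
$$\mathbb E\,\mathrm{KL}\big(\nu_D\|\mathcal N(\mu^*,sI)\big)=K+\tfrac{1+b}2\,\mathbb E|\mu_D-\mu^*|^2 .$$

For the statement about the infimum, take any rule and replace $q_D$ by $\gamma$ whenever this lowers $L_1$. The new rule improves on the prior and has no larger gap. So every rule has expected gap at least $\mathbb E\Delta_D-Cd^{4/5}$, while the one-layer rule attains $\mathbb E\Delta_D\ge cd$. ∎

*Proof of Corollary 2.* By Theorem 3 and Talagrand's inequality, the Euclidean 2-Wasserstein distance $R_D$ between $\nu_D$ and $\mathcal N(\mu^*,sI)$ satisfies $\mathbb ER_D^2=o(d)$. Center an optimal coupling and apply the triangle inequality. For any matrix $G$ determined by $D$,
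$$\Big|\sqrt{\operatorname{tr}(G\Sigma_DG^\top)}-\sqrt s\,\|G\|_F\Big|\le\|G\|_{\mathrm{op}}\,R_D .$$
The average variances over fresh and training inputs are $\operatorname{tr}\Sigma_D/d$ and $\operatorname{tr}(X\Sigma_DX^\top)/n$. Take $G=I$ and $G=X$. We have $\|X\|_F^2=n$, and $\|X\|_{\mathrm{op}}\le C$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1). Both averages therefore tend to $s$.

For the exact posterior, let $\ell_1,\dots,\ell_n$ be the eigenvalues of $XX^\top$, whose mean is 1. By Jensen's inequality, the training and fresh averages satisfy
$$\frac1n\sum_{j=1}^n\frac{\ell_j}{1+\beta\ell_j}\le\frac1{1+\beta},\qquad 1-\alpha+\frac1d\sum_{j=1}^n\frac1{1+\beta\ell_j}\ge1-\alpha+\frac\alpha{1+\beta}.$$
The first bound is below $s=1/(1+\alpha\beta)$ because $\alpha<1$. The second is above $s$ by strict convexity of $t\mapsto1/(1+\beta t)$. ∎
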